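# Monotone Mean Field Games without Perfect Recall: Affine Rigidity and Nonexistence of Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mean field game without perfect recall (WPR), the control is a function of time and the current observation. Zhang, Zhang, and Yao proved that their linear-quadratic-Gaussian interbank model has a unique WPR equilibrium and that it is affine. We add the control, with a coefficient $\beta$, to the drift of the observation, and assume that borrowing congestion makes the game strongly monotone. The perfect recall equilibrium is then unique and independent of $\beta$, and the WPR theorem persists for small $|\beta|$. Under a stronger, explicit congestion bound, every WPR equilibrium is affine, whatever the value of $\beta$. Under the same bound, the scalar model has no pure WPR equilibrium once $|\beta|$ is large and $\beta$ has the sign of the signal gain. In dimension at least two, strong monotonicity and large $|\beta|$ suffice. In both cases the regret is bounded away from zero over all square-integrable Borel feedbacks with strong solutions. We also construct a convex monotone game that satisfies the coefficient assumptions (H0)–(H5) of their general theory and in which every mixed equilibrium is atomless.

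## 1. Introduction

Mean field games (MFGs), introduced by Lasry and Lions [6] and Huang, Malhamé, and Caines [4], describe equilibria in large populations. Their best understood regime combines convex individual costs with a monotone interaction. Convexity determines the best response, and monotonicity makes the equilibrium unique. Carmona, Delarue, and Lacker [1] use this combination to obtain strong equilibria under common noise.

Zhang, Zhang, and Yao [15] replace perfect recall (PR) by the restriction $u_t=\phi(t,y_t)$. Their existence theorem uses assumptions (H0)–(H5) on the data, together with conditions (EP), (H6), and (H7) on environments, optimal responses, and filters. They also solve a linear-quadratic-Gaussian (LQG) interbank model derived from Carmona, Fouque, and Sun [2]. There the equilibrium is unique and affine, with no such conditions. A sequel [16] treats major-minor LQG games under a small-gain condition. Both LQG results require an exogenous observation, although the general model of [15] lets the control enter the observation.

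Several obstructions are known in neighboring problems. Witsenhausen [14] showed that affine strategies can be suboptimal when actions affect later observations, and Lu and Li [8] determined exactly when this happens in his example. An optimal strategy nevertheless exists there. Wichardt [13] gave a finite game with imperfect recall and no equilibrium in behavior strategies. Linear-quadratic MFGs can lack equilibria even with full information [5, Section 7]. To our knowledge, no earlier example loses existence through imperfect recall alone in a convex, strongly monotone LQG game.

We obtain such examples by adding one term to the interbank model:
$$dy_t=(h\Theta_t+\beta u_t)\,dt+\sigma_y\,dB_t .$$
One may think of $y$ as the bank's own balance, moved by a common flow and by its own borrowing. A bank with PR subtracts the new term. A bank without it can use the term to store information. We work under two explicit lower bounds on the congestion weight $R_c$. As $T\to0$, the first, (M1), becomes $R_c>0$. The second, (M2), becomes $R_c>R_u/2$, where $R_u$ is the private control weight.

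There are three contributions. First, under (M2), every WPR equilibrium is affine, in every dimension and for every $\beta$ (Theorem 3.1). The chaos arguments of [15, 16] need the strategies to form a linear space, and they do not apply when $\beta\ne0$. We instead implement the Ornstein–Uhlenbeck semigroup by admissible deviations.

Second, we prove nonexistence for all large $|\beta|$. This holds in the scalar model under (M2) with $h\beta>0$, and in dimension at least two under (M1) (Theorem 4.4). For each such $\beta$, there is also no $\varepsilon$-equilibrium when $\varepsilon$ is small. For small $|\beta|$, in contrast, (M1) gives a unique equilibrium, and it is affine (Proposition 3.2).

Third, we give a convex monotone game satisfying (H0)–(H5), with arbitrarily weak interaction, that has no equilibrium with finitely or countably many feedback types (Theorem 5.1). Convexity, monotonicity, and weak interaction therefore cannot replace the additional hypotheses of [15, Theorem 5.10].

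Section 2 sets up the game, Section 3 treats affine equilibria, and Sections 4 and 5 contain the counterexamples. The appendices give the proofs.

## 2. Problem Statement

Fix $T>0$ and $d\ge1$. For $\mathbb R^d$-valued processes put $\langle v,w\rangle=\mathbb E\int_0^Tv_t\cdot w_t\,dt$ and $\|v\|^2=\langle v,v\rangle$. The $L^2$ norm of a random variable is $\|\cdot\|_2$. For $a\geq0$, set
$$(\mathsf Iv)_t=\int_0^tv_s\,ds,\qquad (\mathsf Lv)_t=\int_0^te^{-a(t-s)}v_s\,ds .$$

### 2.1. Dynamics and Information Structure

Let $B,W$ be $d$-dimensional Brownian motions, let $\Theta_0\sim\mathcal N(\overline\Theta_0,V\,\mathrm{Id})$, and let $x_0\in L^2$ have mean $m_0$. These four objects are independent. The latent factor, the common flow, and the observation of a bank using $v$ are
$$\Theta_t=e^{-\varrho t}\Theta_0,\qquad S=h\,\mathsf I\Theta+\sigma_yB,\qquad y^v=S+\beta\,\mathsf Iv. \tag{2.1}$$
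When the population uses $u$, its conditional mean reserve is $m=m_0+\mathsf Iu$. The reserve of the bank solves $dx_t=[a(m_t-x_t)+v_t]dt+\sigma dW_t$, and its cost is
$$
\begin{aligned}
J(v;u)=\mathbb E\Big[\int_0^T\Big(&\frac{R_u}2|v_t|^2+R_c\,v_t\cdot u_t-\Theta_t\cdot v_t-q\,v_t\cdot(m_t-x_t)\\
&+\frac{Q_x}2|m_t-x_t|^2\Big)dt+\frac{Q_T}2|x_T-c|^2\Big].
\end{aligned}\tag{2.2}
$$
As in [15], we assume $V,\varrho,\sigma,\sigma_y,R_u>0$, $h\ne0$, $R_c,q,Q_x,Q_T\ge0$, and $R_uQ_x>q^2$. The case $d=1$, $\beta=0$ is the model of [15, Section 6].

Let $\mathbb F^S$ be the completed filtration of $S$, and let $\mathbb H$ be the Hilbert space of square-integrable $\mathbb F^S$-progressive controls. This is the PR class, because a bank that remembers its observations and actions knows $S$. The WPR class is
$$\mathcal U_\beta=\{v\in\mathbb H:\ v_t=\phi(t,y_t^v)\ \ dt\otimes d\mathbb P\text{-a.e. for some Borel }\phi\}.$$
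It contains every square-integrable control given by a Borel feedback with a strong solution. For $v\in\mathcal U_\beta$, the processes $y^v$ and $S$ generate the same filtration.

**Definition 2.1.** The regret of $u\in\mathcal U_\beta$ is
$$\mathcal E_\beta(u)=J(u;u)-\inf_{v\in\mathcal U_\beta}J(v;u).$$
We call $u$ a (pure) *WPR equilibrium* if $\mathcal E_\beta(u)=0$, and an *$\varepsilon$-equilibrium* if $\mathcal E_\beta(u)\le\varepsilon$. A *PR equilibrium* is defined with $\mathbb H$ in place of $\mathcal U_\beta$.

**Lemma 2.2.** *The set $\mathcal U_\beta$ is closed in $\mathbb H$.*

*Proof.* See Appendix A.1.

### 2.2. Monotonicity and Reduction to Centered Data

Set
$$\kappa=R_c-qT-(Q_x+aQ_T)T^2,\qquad \Lambda=R_u+2qT+Q_xT^2+Q_TT .$$

**Assumption (M1) [Strong Monotonicity]:** $\kappa>0$.

**Assumption (M2) [Dominant Congestion]:** $2\kappa>\Lambda$.

Clearly (M2) implies (M1). Both hold, for example, when $T=R_u=a=1$, $R_c=2$, $q=0.1$, and $Q_x=Q_T=0.2$. The parameters of the numerical experiment in [15] do not satisfy (M1).

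Define a quadratic form and a bilinear form by
$$
\begin{aligned}
\mathcal Q(v)&=R_u\|v\|^2+2q\langle v,\mathsf Lv\rangle+Q_x\|\mathsf Lv\|^2+Q_T\|(\mathsf Lv)_T\|_2^2,\\
\mathcal M(u,v)&=R_c\langle u,v\rangle-q\langle\mathsf Lu,v\rangle-Q_x\langle\mathsf Lu,\mathsf Lv\rangle+Q_T\mathbb E[(\mathsf Iu-\mathsf Lu)_T\cdot(\mathsf Lv)_T].
\end{aligned}
$$
Since $v=(\mathsf Lv)'+a\mathsf Lv$, we have $\langle v,\mathsf Lv\rangle\ge0$. Together with the Cauchy–Schwarz inequality, this gives
$$R_u\|v\|^2\le\mathcal Q(v)\le\Lambda\|v\|^2,\qquad \mathcal M(v,v)\ge\kappa\|v\|^2. \tag{2.3}$$

Call the game *centered* if $\overline\Theta_0=0$ and $m_0=c$. The process $x-m-\mathsf L(v-u)$ is centered, independent of $(\Theta_0,B)$, and unaffected by the controls. In the centered game, expanding (2.2) therefore gives
$$J(v;u)=\tfrac12\mathcal Q(v)+\mathcal M(u,v)-\langle\Theta,v\rangle+J(0;u). \tag{2.4}$$
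Equivalently,
$$J(u+w;u)-J(u;u)=\tfrac12\mathcal Q(w)-\langle\Theta-\mathsf Au,w\rangle, \tag{2.5}$$
where
$$(\mathsf Au)_t=(R_u+R_c)u_t+q\int_t^Te^{-a(s-t)}u_s\,ds+Q_Te^{-a(T-t)}(\mathsf Iu)_T. \tag{2.6}$$
Under (M1), $\langle\mathsf Aw,w\rangle=\mathcal Q(w)+\mathcal M(w,w)\ge R_u\|w\|^2$.

We write $u=u(S)$ as a nonanticipative Borel functional of the path $S$. Given a group $G$ of orthogonal matrices, $u$ is *$G$-equivariant* if $u(OS)=Ou(S)$ a.e. for each $O\in G$.

**Lemma 2.3.** *Suppose (M1) holds.*

1. *A deterministic translation of the controls turns the game into the centered game. It preserves the PR and WPR classes, affine feedbacks, and regrets.*
2. *There is exactly one PR equilibrium $u^{\rm PR}$, and it does not depend on $\beta$.*
3. *There is at most one WPR equilibrium. It exists if and only if $\inf_{\mathcal U_\beta}\mathcal E_\beta=0$.*
4. *A WPR equilibrium of the centered game is $O(d)$-equivariant.*

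*Proof.* See Appendix A.2.

## 3. Affine Rigidity of WPR Equilibria

A WPR strategy cannot remember the noise, but it can contain any fixed path as a parameter. Draw an independent copy $\widetilde S$ of $S$ and freeze it. By rescaling and shifting its current observation, a deviating bank can then run the equilibrium feedback on the noise $\lambda S+\sqrt{1-\lambda^2}\,\widetilde S$. After normalization, this leaves the linear part of the control unchanged and partly decorrelates the nonlinear part from the population. Under (M2), the saving in congestion exceeds the added private cost.

Comparing a solution with transformed copies of itself is familiar from regularity theory for monotone MFGs, where translations give Sobolev estimates [3, 11]. Here the transformation acts on the noise, and the estimate eliminates the nonlinear part entirely.

**Theorem 3.1.** *Suppose (M2) holds, and let $d\ge1$ and $\beta\in\mathbb R$ be arbitrary. Every WPR equilibrium has the form $u_t=b_t+k_ty_t^u$ with deterministic $b$ and $k$.*

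*Proof.* See Appendix B.1.

Such equilibria exist when the control has little effect on the observation. We verify global optimality by an entropy inequality, in the spirit of [8].

**Proposition 3.2.** *Suppose (M1) holds. There is $\beta_0>0$ such that, for $|\beta|\le\beta_0$, the game has exactly one WPR equilibrium, and it is affine.*

*Proof.* See Appendix B.2.

## 4. Nonexistence of WPR Equilibria

### 4.1. The Scalar Model

By Theorem 3.1, under (M2) it remains to exclude affine equilibria. For large $\beta$, an affine equilibrium must amplify its observation so much that, on some time interval, it ignores new information. An oscillating perturbation of the feedback recovers part of that information. This is an infinitesimal, continuous-time form of signaling by quantization [9, 14].

**Proposition 4.1.** *Suppose $d=1$ and (M1) holds. If $h\beta>0$ and $|\beta|$ is sufficiently large, no WPR equilibrium is affine.*

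*Proof.* See Appendix C.1.

### 4.2. Two or More Dimensions

For $d\ge2$, symmetry replaces (M2). Different histories can be stored in disjoint moving regions of the observation space. The observation then serves as a controlled memory, like the one modeled explicitly by Tottori and Kobayashi [12]. Equivariant strategies cannot do this, because they are radial.

The next two lemmas hold for any continuous process $S$ with $S_0=0$, $\|S\|<\infty$, an $O(d)$-invariant law, and a density for each $S_t$, $t>0$.

**Lemma 4.2.** *Let $d\ge2$ and $r,\varepsilon>0$, and let $v\in\mathbb H$ satisfy $|v|\le r$. For all sufficiently large $|\beta|$, there is a Lipschitz feedback $\phi$ with $|\phi|\le r$ whose closed-loop control $u^\phi$ satisfies $\|u^\phi-v\|\le\varepsilon$.*

*Proof.* See Appendix C.2.

Define the continuous functional
$$\mathcal T(u)=\mathbb E\int_0^T|u_t\wedge(\mathsf Iu)_t|\,dt,\qquad u\in\mathbb H,$$
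where $|p\wedge p'|$ is the area of the parallelogram spanned by $p$ and $p'$.

**Lemma 4.3.** *Let $G=O(d)$, or let $G=SO(d)$ with $d\ge3$. If $\beta\neq0$ and $u\in\mathcal U_\beta$ is $G$-equivariant, then $\mathcal T(u)\le\|u\|\,\|S\|/|\beta|$.*

*Proof.* See Appendix C.3.

**Theorem 4.4.** *Fix all parameters of (2.1)–(2.2) except $\beta$, and suppose that either*

1. *$d=1$, (M2) holds, and $h\beta>0$; or*
2. *$d\ge2$ and (M1) holds.*

*There is $\beta_1<\infty$ such that, whenever $|\beta|\ge\beta_1$,*
$$\inf_{u\in\mathcal U_\beta}\mathcal E_\beta(u)>0 .$$
*In particular, the game has no WPR equilibrium, although it has a unique PR equilibrium.*

*Proof.* See Appendix C.4.

**Remark 4.5.** Multiplying $R_u,R_c,q,Q_x,Q_T$ by $\lambda>0$ is equivalent, after rescaling the controls, to replacing $\beta$ by $\beta/\lambda$. Under the hypotheses of Theorem 4.4, any fixed $\beta\ne0$ therefore destroys existence once these weights are multiplied by a small enough factor.

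## 5. An Example in the General WPR Model

The interbank game has unbounded actions and interaction through controls, so it lies outside the general model of [15]. That model assumes smooth coefficients, a compact convex action set $\mathbb U$, nondegenerate noise, and a Lipschitz drift affine in the control. Its costs have quadratic growth and are strongly convex in the control. Its strategy class $\Phi_{ad}$ consists of the $L_\Phi$-Lipschitz feedbacks with values in $\mathbb U$, and their Girsanov densities must be bounded in some $L^p$, $p>1$. These requirements are labeled (H0)–(H5).

Let $\mathbb U$ be the closed unit ball of $\mathbb R^3$. Take the hidden state $x=(z,\Theta)\in\mathbb R^3\times\mathbb R^3$, zero initial values, and independent Brownian motions $W^1,W^2,B$, with
$$dz_t=u_t\,dt+dW^1_t,\qquad d\Theta_t=dW^2_t,\qquad dy_t=(\Theta_t+\beta u_t)\,dt+dB_t. \tag{5.1}$$
There is no terminal cost. For $\gamma>0$, the running cost is
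$$l(x,u,\mu)=\frac12|u-\Theta|^2+\gamma\Big(\frac12|z|^2+\int e^{-|z-z'|^2/2}\,\mu(dz',d\Theta')\Big). \tag{5.2}$$
It is jointly convex in $(x,u)$, because the Hessian of the Gaussian kernel is at least $-\mathrm{Id}$. It is Lasry–Lions monotone, because the kernel is positive definite.

Put $S=\mathsf I\Theta+B$. We now allow each agent to draw a feedback privately at time zero and keep it. A probability measure $\pi$ on $\Phi_{ad}$ is a *mixed equilibrium* if $\pi$-almost every feedback minimizes the cost over $\Phi_{ad}$ against the frozen flow
$$\mu_t^\pi=\int\mathcal L(x_t^\phi\mid\mathcal F_t^S)\,\pi(d\phi).$$
By [15, Lemma 5.9], an equilibrium supplied by [15, Theorem 5.10] would be a mixed equilibrium with $\pi$ a Dirac mass.

**Theorem 5.1.** *The model (5.1)–(5.2) satisfies (H0)–(H5), has a unique pure PR equilibrium, and has a mixed WPR equilibrium. For every $T>0$ there are $\gamma_0,\beta_2>0$ and a finite function $L(\beta)$ such that, if*
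$$0<\gamma\le\gamma_0,\qquad|\beta|\ge\beta_2,\qquad L_\Phi\ge L(\beta),$$
*then every mixed WPR equilibrium is atomless.*

*Proof.* See Appendix D.

## 6. Conclusion

Under strong monotonicity, the LQG theorem of [15] extends to observations that depend weakly on the control. It does not extend to arbitrary controlled observations, where existence itself can fail. In the scalar model, dominant congestion excludes nonlinear equilibria, while signaling excludes affine ones. In higher dimensions, uniqueness imposes a symmetry that no best response has. The general model can require a continuum of feedback types.

The thresholds $\beta_0$ and $\beta_1$ are not explicit, and we do not determine what happens between them. For large $|\beta|$, the scalar cases $h\beta<0$ and $0<2\kappa\le\Lambda$ remain open.

## Appendix A. Proofs for the Problem Statement

We use the following entropy bound [7, Proposition 1]. If $B$ is a Brownian motion in some filtration and $\theta$ is progressive, then
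$$H\big(\mathcal L(B+\mathsf I\theta)\mid\mathcal L(B)\big)\le\tfrac12\|\theta\|^2. \tag{A.1}$$
Conditioning on $\Theta_0$ and using convexity of relative entropy gives, for $\psi\in\mathbb H$,
$$H\big(\mathcal L(S+\beta\mathsf I\psi)\mid\mathcal L(S)\big)\le\frac{\beta^2}{2\sigma_y^2}\|\psi\|^2. \tag{A.2}$$

### A.1. Proof of Lemma 2.2

Let $u^n\in\mathcal U_\beta$ converge to $u$, and write $y^n,y$ for the observations. Along a subsequence, $u_t^n\to u_t$ in $L^2$ for a.e. $t$. Fix such a $t>0$ at which all the feedback identities hold. For a continuous $f:\mathbb R^d\to[0,1]$, write $f(u_t^n)=g_n(y^n_t)$ with $0\le g_n\le1$. Put $Z=f(u_t)$ and $Z_\varepsilon=\mathbb E[Z\mid\mathcal F^S_{t-\varepsilon}]$.

Condition on $\mathcal F^S_{t-\varepsilon}$. By (A.1) and Pinsker's inequality, the expected total variation distance between the conditional law of $y^n_t$ and $\mathcal N(y^n_{t-\varepsilon},\sigma_y^2\varepsilon\,\mathrm{Id})$ is at most
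$$C\Big(\mathbb E\int_{t-\varepsilon}^t|h\Theta_s+\beta u^n_s|^2ds\Big)^{1/2}.$$
The same holds for $y$ and $u$. For fixed $\varepsilon$, the expected distance between the two Gaussian laws tends to zero as $n\to\infty$. Since $g_n(y^n_t)\to Z$ in $L^1$,
$$\limsup_n\mathbb E|g_n(y_t)-Z_\varepsilon|\le\mathbb E|Z-Z_\varepsilon|+C\Big(\mathbb E\int_{t-\varepsilon}^t|h\Theta_s+\beta u_s|^2ds\Big)^{1/2}.$$
Continuity of $S$ gives $Z_\varepsilon\to Z$ as $\varepsilon\downarrow0$. Thus $Z$ is an $L^1$ limit of functions of $y_t$, and $u_t=\mathbb E[u_t\mid y_t]$ for a.e. $t$. Conditioning on $(t,y_t)$ in the product space provides a jointly Borel feedback. ∎

### A.2. Proof of Lemma 2.3

For general means, (2.4) holds with $\Theta$ replaced by $\Theta-\mathbb E\Theta+f$, where $f_t=\mathbb E\Theta_t-Q_Te^{-a(T-t)}(m_0-c)$. The Lax–Milgram theorem gives a deterministic $b$ with $\mathsf Ab=f$. Then $J(b+v;b+u)$ equals the centered cost up to a term independent of $v$. The deterministic shifts of the control and the observation can be absorbed into the feedback. This proves part 1.

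By (2.5), a PR equilibrium is a solution $u\in\mathbb H$ of $\langle\mathsf Au,w\rangle=\langle\Theta,w\rangle$ for all $w\in\mathbb H$. The Lax–Milgram theorem gives part 2.

The monotonicity argument of [6] gives, for $u,u'\in\mathcal U_\beta$,
$$
\begin{aligned}
\mathcal E_\beta(u)+\mathcal E_\beta(u')&\ge J(u;u)-J(u';u)+J(u';u')-J(u;u')\\
&=\mathcal M(u-u',u-u')\ge\kappa\|u-u'\|^2 .
\end{aligned}
$$
This proves uniqueness, and shows that any sequence with vanishing regret is Cauchy. Its limit lies in $\mathcal U_\beta$ by Lemma 2.2. The regret is a supremum of continuous functions, so the limit has zero regret. This proves part 3.

In the centered game, $u\mapsto O^{-1}u(O\,\cdot)$ preserves $\mathcal U_\beta$ and the regret. Uniqueness gives part 4. ∎

Appendices B and C are written for the centered game.

## Appendix B. Proofs for Affine Rigidity

### B.1. Proof of Theorem 3.1

Let $u$ be an equilibrium with feedback $\phi$. Expand $u=\sum_nu_n$ in the Wiener chaoses of the Gaussian process $S$. By Lemma 2.3, $u(-S)=-u(S)$, so only odd $n$ occur. Put $w=\sum_{n\ge3}u_n$. The forms $\mathcal Q$ and $\mathcal M$ are expectations of bounded deterministic forms on $L^2(0,T;\mathbb R^d)$. Different chaoses are therefore orthogonal for both.

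*Step 1: admissible deviations.* Fix $0<\lambda<1$ and set $\bar\lambda=\sqrt{1-\lambda^2}$. Let $\widetilde S$ be a copy of $S$ independent of all other variables. Then $S'=\lambda S+\bar\lambda\widetilde S$ has the law of $S$. Define
$$\eta=\mathbb E[u(S')\mid\widetilde S],\qquad v=\lambda^{-1}\big(u(S')-\eta\big).$$
Since $\lambda y^v+\bar\lambda\widetilde S+\beta\mathsf I\eta=S'+\beta\mathsf Iu(S')$, the feedback identity for $u$ gives
$$v_t=\lambda^{-1}\Big[\phi\big(t,\lambda y^v_t+\bar\lambda\widetilde S_t+\beta(\mathsf I\eta)_t\big)-\eta_t\Big]\quad\text{a.e.}$$
Once $\widetilde S$ is fixed, the right side is a Borel function of $(t,y_t^v)$. By Fubini's theorem, $v\in\mathcal U_\beta$ for almost every fixed $\widetilde S$.

*Step 2: averaging.* Mehler's formula [10, Section 1.4] states that
$$\mathbb E[u_n(S')\mid S]=\lambda^nu_n(S),\qquad \mathbb E[u_n(S')\mid\widetilde S]=\bar\lambda^nu_n(\widetilde S).$$
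Writing $\widetilde{\mathbb E}$ for the average over $\widetilde S$, we obtain $\widetilde{\mathbb E}v=\sum_n\lambda^{n-1}u_n$ and
$$\widetilde{\mathbb E}\,\mathcal Q(v)=\lambda^{-2}\sum_n(1-\bar\lambda^{2n})\mathcal Q(u_n)\le\mathcal Q(u_1)+\lambda^{-2}\mathcal Q(w).$$
Moreover $\langle\Theta,u_n\rangle=0$ for $n\ne1$, since $\mathbb E[\Theta\mid S]$ is in the first chaos. Average the inequality $J(v;u)\ge J(u;u)$ over $\widetilde S$. By (2.3) and (2.4),
$$
0\le\frac{1-\lambda^2}{2\lambda^2}\mathcal Q(w)-\sum_{n\ge3}(1-\lambda^{n-1})\mathcal M(u_n,u_n)
\le(1-\lambda^2)\Big(\frac{\Lambda}{2\lambda^2}-\kappa\Big)\|w\|^2 .
$$
By (M2), the last bracket is negative for $\lambda$ close to one. Hence $w=0$.

Thus $(u_t,y^u_t)$ is centered and jointly Gaussian, and $u_t=\mathbb E[u_t\mid y^u_t]$ is linear in $y^u_t$. ∎

### B.2. Proof of Proposition 3.2

For a scalar gain $k\in C[0,T]$, set $e(t,s)=\exp(\beta\int_s^tk_r\,dr)$ and
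$$Y_t(S)=\int_0^te(t,s)\,dS_s,\qquad u=kY,\qquad(\mathsf N\psi)_t=\psi_t+\beta k_t\int_0^te(t,s)\psi_s\,ds .$$
Then $y^u=Y$. For $v\in\mathcal U_\beta$ and $\psi=v-ky^v$, variation of constants gives $y^v=Y(S+\beta\mathsf I\psi)$ and $v-u=\mathsf N\psi$. Let $P=\mathsf N^*(\Theta-\mathsf Au)$, where the adjoint is taken pathwise in $L^2(0,T)$. By (2.5),
$$J(v;u)-J(u;u)=\tfrac12\mathcal Q(\mathsf N\psi)-\langle P,\psi\rangle. \tag{B.1}$$

*Step 1: choice of the gain.* Put $F(\beta,k)_t=t^{-1}\mathbb E[P_t\cdot Y_t]$. For $s\le t$ we have $\mathbb E[P_t\cdot S_s]=\int_0^sg(t,r)\,dr$, where $g$ is continuous on the triangle and is built from $k$ and $e$ by products and integrations. Thus $F(\beta,k)_t=t^{-1}\int_0^te(t,s)g(t,s)\,ds$ defines a $C^1$ map from $\mathbb R\times C[0,T]$ to $C[0,T]$.

At $\beta=0$ this map is affine in $k$, with linear part $k\mapsto-t^{-1}\mathbb E[(\mathsf A(kS))_t\cdot S_t]$. By (2.6), the linear part is multiplication by a nonvanishing continuous function plus an integral operator. The kernel of that operator is continuous in $t\in[0,T]$ with values in $L^1(ds)$, so the operator is compact. Coercivity of $\mathsf A$ makes the linear part injective, hence invertible.

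The implicit function theorem now gives uniformly bounded gains with $F(\beta,k)=0$ for small $|\beta|$. The coordinates of $(P,Y)$ are independent and identically distributed Gaussian processes. Hence $P_t$ is uncorrelated with $Y_t$.

*Step 2: global optimality.* The variable $\ell_t(S)=\mathbb E[P_t\mid\mathcal F_T^S]$ is an integral against $dS$ with a uniformly bounded deterministic kernel. It is independent of $Y_t(S)$ and has covariance $s_t^2\,\mathrm{Id}$ with $s_t\le C$. If $\beta=0$, this gives $\langle P,\psi\rangle=0$.

If $\beta\ne0$, write $\psi_t=\Psi_t(y_t^v)$ and $S'=S+\beta\mathsf I\psi$. Independence gives
$$\mathbb E\exp\Big(|\beta|\,\ell_t(S)\cdot\Psi_t(Y_t(S))-\tfrac12\beta^2s_t^2|\Psi_t(Y_t(S))|^2\Big)=1 .$$
The variational inequality for relative entropy and (A.2) yield
$$|\beta|\,\mathbb E[\ell_t(S')\cdot\psi_t]\le\tfrac12\beta^2s_t^2\|\psi_t\|_2^2+\frac{\beta^2}{2\sigma_y^2}\|\psi\|^2 .$$
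Also $\|\ell_t(S')-\ell_t(S)\|_2\le C|\beta|\|\psi\|$. Integrating in $t$ gives $\langle P,\psi\rangle\le C|\beta|\|\psi\|^2$.

For small $|\beta|$ we have $\|\mathsf N\psi\|\ge\frac12\|\psi\|$, so (B.1) is nonnegative. Uniqueness follows from Lemma 2.3. ∎

## Appendix C. Proofs for Nonexistence

### C.1. Proof of Proposition 4.1

Replacing $y$ by $-y$, we may assume $h,\beta>0$. Suppose that affine equilibria $u$ exist along a sequence $\beta\to\infty$. They are odd by Lemma 2.3, so $u_t=k_ty_t$, where $y=y^u$ is a centered Gaussian linear functional of $S$. We pass to subsequences freely. Constants $C$ do not depend on $\beta$.

*Step 1: the observation is of order $\beta$ on some interval.* Comparison with $v=0$ in (2.4) gives
$$\tfrac12R_u\|u\|^2\le\langle\Theta,u\rangle=\mathbb E[\Theta_T(\mathsf Iu)_T]+\varrho\langle\Theta,\mathsf Iu\rangle. \tag{C.1}$$
Thus $\|u\|\le C$. The functions $t\mapsto\|(\mathsf Iu)_t\|_2$ are equicontinuous, and we may assume that they converge uniformly.

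Suppose the limit is zero. Then $u\to0$ by (C.1). Consider the deviation $v_t=\delta\mathbf 1_{\{t>T/2\}}\tanh y^v_t$ with $\delta>0$.

If $S_{T/2}>0$, then $S\ge S_{T/2}/2$ on a short interval after $T/2$, and $y^v\ge S$ there. At the end of this interval, $\beta\mathsf Iv$ exceeds $\sup|S|$ for large $\beta$. Hence $y^v$ stays positive, and $y^v_t\to\infty$ for each $t>T/2$. The negative case is symmetric. Therefore $v\to\delta\chi$ in $\mathbb H$, where $\chi_t=\mathbf 1_{\{t>T/2\}}\operatorname{sgn}S_{T/2}$, and
$$J(v;u)-J(u;u)\longrightarrow\tfrac12\delta^2\mathcal Q(\chi)-\delta\langle\Theta,\chi\rangle .$$
Since $h>0$, we have $\langle\Theta,\chi\rangle>0$. The limit is negative for small $\delta$, a contradiction.

So there is a fixed interval $D=[s_0,s_1]\subset(0,T)$ on which $\|y_t\|_2\ge\beta/C$.

*Step 2: bounds on the amplification.* By (A.2), $\|y_t\|_2>0$ for $t>0$. Hence $k\in L^2(s_0,T)$. For $t\ge s_0$, put
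$$\alpha_t=\exp\Big(\beta\int_{s_0}^tk_s\,ds\Big),\qquad X_t=\frac{y_t}{\alpha_t}=y_{s_0}+\int_{s_0}^t\frac{dS_s}{\alpha_s},\qquad\text{so that}\quad u_t=\frac{\dot\alpha_tX_t}\beta .$$
The function $\beta|k_t|=\beta\|u_t\|_2/\|y_t\|_2$ is bounded in $L^2(D)$. Consequently,
$$C^{-1}\le\alpha_t\le C,\qquad\|X_t-X_s\|_2\le C|t-s|^{1/2},\qquad s,t\in D. \tag{C.2}$$
Let $\vartheta=\operatorname{Var}(\Theta_0\mid\mathcal F_T^S)/V>0$. The squared correlation of $\Theta_0$ and $y_{s_0}$ is at most $1-\vartheta$. For every $t\in[s_0,T]$, it follows that
$$\|X_t\|_2^2\ge\operatorname{Var}(X_t\mid\Theta_0)\ge\operatorname{Var}(y_{s_0}\mid\Theta_0)\ge\vartheta\|y_{s_0}\|_2^2\ge\beta^2/C .$$
Since $\|u\|\le C$, we obtain
$$\|\dot\alpha\|_{L^2(s_0,T)}\le C. \tag{C.3}$$

*Step 3: oscillating deviations.* For $\psi$ supported in $D$, let $\mathsf N\psi=(\alpha\,\mathsf I\psi)'$, extended by zero before $s_0$. By (C.2) and (C.3), these operators are uniformly bounded. Put $r=\Theta-\mathsf Au$ and
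$$P_t=(\mathsf N^*r)_t=\alpha_tr_t+\int_t^T\dot\alpha_sr_s\,ds,\qquad t\in D. \tag{C.4}$$
Then $(P,X)$ is centered Gaussian and $\int_D\|P_t\|_2^2\,dt\le C$.

Let $\zeta$ be bounded, deterministic, and supported in $D$. Let $f$ have bounded first and second derivatives. Solve pathwise
$$X^\varepsilon=X+\varepsilon\beta\,\mathsf I\psi^\varepsilon,\qquad\psi_t^\varepsilon=\zeta_tf(X_t^\varepsilon),$$
and set $v=u+\varepsilon\mathsf N\psi^\varepsilon$. For $t\ge s_0$ we have $y_t^v=\alpha_tX_t^\varepsilon$ and
$$v_t=k_ty_t^v+\varepsilon\alpha_t\zeta_tf(y^v_t/\alpha_t).$$
Thus $v\in\mathcal U_\beta$, and (2.5) gives
$$\varepsilon\langle P,\psi^\varepsilon\rangle\le\tfrac12\varepsilon^2\mathcal Q(\mathsf N\psi^\varepsilon),\qquad\varepsilon\in\mathbb R .$$
For fixed $\beta$, the following expansion holds in $\mathbb H$:
$$\psi_t^\varepsilon=\zeta_tf(X_t)+\varepsilon\beta\zeta_tf'(X_t)\int_{s_0}^t\zeta_sf(X_s)\,ds+O(\varepsilon^2).$$
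The first-order condition for $f(x)=x$ gives $\mathbb E[P_tX_t]=0$ for a.e. $t\in D$. Hence $P_t$ is independent of $X_t$, and the first-order term vanishes for every $f$.

Write $\triangle=\{(s,t)\in D^2:s<t\}$. When $|f|\le1$, the second-order condition gives
$$\beta\iint_\triangle\zeta_s\zeta_t\,\mathbb E[P_tf'(X_t)f(X_s)]\,ds\,dt\le C\|\zeta\|^2. \tag{C.5}$$
Define $\Gamma(s,t)=\mathbb E[P_tX_s]=\mathbb E[P_t(X_s-X_t)]$. By (C.2),
$$|\Gamma(s,t)|\le C\|P_t\|_2\,(t-s)^{1/2}. \tag{C.6}$$
Add (C.5) for $f(x)=\sin\omega x$ and $f(x)=\cos\omega x$. By Gaussian integration by parts, the two expectations sum to
$$\omega\,\mathbb E[P_t\sin\omega(X_s-X_t)]=\omega^2\,\Gamma(s,t)\,e^{-\omega^2\|X_s-X_t\|_2^2/2}.$$
Choose $\omega=\beta^{-1/4}$. The exponential factor is then $1+O(\beta^{-1/2})$ uniformly, and $\Gamma$ is bounded in $L^2(\triangle)$. Therefore
$$\iint_\triangle\zeta_s\zeta_t\,\Gamma(s,t)\,ds\,dt\le C\beta^{-1/2}\|\zeta\|^2. \tag{C.7}$$

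*Step 4: the kernel tends weakly to zero.* Take weak limits $\Gamma\rightharpoonup\Gamma^\infty$ in $L^2(\triangle)$ and $\|P_\cdot\|_2\rightharpoonup g$ in $L^2(D)$. By (C.7), the symmetric extension of $\Gamma^\infty$ defines a negative semidefinite operator $K$ on $L^2(D)$. By (C.6), $|\Gamma^\infty(s,t)|\le Cg(t)(t-s)^{1/2}$.

Let $\Pi_\tau$ be the projection onto step functions on a uniform partition of $D$ with mesh $\tau$. Semidefiniteness gives
$$\|\Pi_\tau K\Pi_\tau\|\le|\operatorname{tr}(\Pi_\tau K\Pi_\tau)|\le C\tau^{1/2}\int_Dg(t)\,dt .$$
Letting $\tau\to0$ shows that $K=0$. Thus $\Gamma\rightharpoonup0$.

*Step 5: unused information gives a contradiction.* Split $D$ into consecutive intervals $D_1,D_2,D_3$ of equal length. Let $Z$ be the time average of $X$ over $D_2$ minus its average over $D_1$. Define
$$\xi=Z-\mathbb E[Z\mid y_{s_0}]=Z-\mu y_{s_0}.$$
Then $\|\xi\|_2\le C$ and $|\mu|\le\|Z\|_2/\|y_{s_0}\|_2\le C/\beta$. We record three properties of $\xi$.

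* We have $Z=b\Theta_0+Z'$, where $b\ge C^{-1}$ and $Z'$ is independent of $(\Theta_0,y_{s_0})$. Hence $\mathbb E[\xi\Theta_0]=b\operatorname{Var}(\Theta_0\mid y_{s_0})\ge C^{-1}$.
* By (C.2) and (C.3), $\mathbb E[\xi u_t]=\beta^{-1}\dot\alpha_t\,\mathbb E[\xi(X_t-y_{s_0})]$ tends to zero in $L^2(D)$.
* By Step 4, and by (C.6) at $s=s_0$, $\mathbb E[\xi P_t]$ tends weakly to zero in $L^2(D_3)$.

In (2.6), the terminal term and the integral over $[s_1,T]$ depend on $t\in D$ only through the factor $e^{at}$. The first two properties therefore give, along a subsequence,
$$\mathbb E[\xi r_t]\longrightarrow R(t):=c_1e^{-\varrho t}+c_2e^{at}\quad\text{in }L^2(D),\qquad c_1>0 .$$
We may also assume that $\alpha\to\alpha^\infty>0$ uniformly and weakly in $H^1(D)$, and that $\int_{s_1}^T\dot\alpha_s\mathbb E[\xi r_s]\,ds\to c_3$. The third property and (C.4) now give
$$\alpha^\infty_tR(t)+\int_t^{s_1}\dot\alpha^\infty_sR(s)\,ds+c_3=0,\qquad t\in D_3 .$$
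Differentiation yields $\alpha^\infty\dot R=0$, so $R$ is constant on $D_3$. This is impossible, because $c_1>0$, $\varrho>0$, and $a\ge0$. ∎

### C.2. Proof of Lemma 4.2

*Step 1: finitely many histories.* Approximate $v$ by a step process on a grid $0=t_0<\dots<t_n=T$ whose value on $[t_j,t_{j+1})$ is a continuous function of $S_{t_0},\dots,S_{t_j}$, of modulus less than $r$. Replace each $S_{t_i}$ by a nearest point $w_i$ of a fine lattice $\delta\mathbb Z^d$. We may thus assume that $v=v_w$ on $[t_j,t_{j+1})$, where $w=(w_0,\dots,w_j)$ and $|v_w|<r$.

For $M>0$, $\delta'<\delta$, and small $\tau>0$, let $E$ be the event
$$\sup_{t\le T}|S_t|\le M,\qquad|S_t-w_j|_\infty\le\delta'/2\quad\text{for all }j<n,\ t\in[t_j,t_j+\tau].$$
Continuity of $S$ and the existence of densities allow us to make $\tau$ and $\mathbb P(E^c)$ arbitrarily small. Only finitely many words $w$ occur on $E$, and we retain only those.

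*Step 2: separated curves.* We construct inductively a curve $z^w$ on $[t_j,t_{j+1}]$ for each word $w=(w_0,\dots,w_j)$. It starts at the endpoint of the curve of its parent $(w_0,\dots,w_{j-1})$, or at zero if $j=0$. The induction hypothesis is that distinct parents have distinct endpoints.

On $[t_j,t_j+\tau]$, set
$$z_t^w=z^w_{t_j}+\operatorname{sgn}(\beta)\,g(t)\,w_j .$$
Here $g$ is smooth and nondecreasing, $g(t_j)=0<g(t_j+\tau)$, and $\dot g$ vanishes at both ends. Choose $g$ so small in $C^1$ that $|\dot z^w|\le r$ and curves with different parents do not meet. At time $t_j+\tau$, all the points $z^w$ are distinct.

On $[t_j+\tau,t_{j+1}]$, set $\dot z^w_t=\chi(t)v'_w$. The smooth function $\chi$ takes values in $[0,1]$, vanishes at both ends, and equals one outside a set of length $\tau$. Choose $v'_w$ close to $v_w$, with $|v'_w|<r$, so that for distinct words
$$v'_w-v'_{\tilde w}\notin\mathbb R\,\big(z^w_{t_j+\tau}-z^{\tilde w}_{t_j+\tau}\big).$$
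Since $d\ge2$, this excludes only finitely many proper subspaces. No two curves meet on this interval, which completes the induction. The curves depend on $\beta$ only through its sign.

*Step 3: the feedback.* Let $K_w$ be the compact set of points $(t,\beta z_t^w+s)$ such that either

* $t\in[t_j,t_j+\tau]$ and $|s-w_j|_\infty\le\delta'/2$; or
* $t\in[t_j+\tau,t_{j+1}]$ and $|s|\le M$.

For large $|\beta|$, these sets are disjoint for distinct words of equal length. Indeed, for words with the same parent, the sections of the first kind are cubes of side $\delta'<\delta$ whose centers differ by $(1+|\beta|g(t))(w_j-\tilde w_j)$. In every other case, the curves are a fixed positive distance apart and the sections have bounded diameter.

On each time slab choose Lipschitz cutoffs $0\le\eta_w\le1$ with disjoint supports and with $\eta_w=1$ on $K_w$. Put
$$\phi(t,y)=\sum_w\eta_w(t,y)\,\dot z^w_t .$$
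This function is bounded by $r$ and vanishes at the grid times, so it is globally Lipschitz.

On $E$, the path $S_t+\beta z^w_t$, taken along the realized words, stays in the sets $K_w$. It therefore solves the closed-loop equation. Pathwise uniqueness gives $u^\phi=\dot z^w$ on $E$. Hence
$$\|u^\phi-v\|^2\le4r^2\big(T\,\mathbb P(E^c)+2n\tau\big)+T\max_w|v'_w-v_w|^2,$$
which can be made arbitrarily small. ∎

### C.3. Proof of Lemma 4.3

Let $\phi$ be a feedback for $u$, and write $y=y^u$. Equivariance gives $y(OS)=Oy(S)$. Since $OS$ has the law of $S$, we have $\phi(t,Oy_t)=Ou_t$ a.e. for each $O\in G$. By Fubini's theorem, for a.e. $(t,\omega)$ this identity holds for Haar-almost every $O$.

Fix such a point, and let $O'\in G$ fix $y_t$. Replacing $O$ by $OO'$ shows that $O'u_t=u_t$. For the groups considered, a vector fixed by the whole stabilizer of $y_t$ is a multiple of $y_t$. Thus $u_t\wedge y_t=0$, that is,
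$$\beta\,u_t\wedge(\mathsf Iu)_t=-u_t\wedge S_t .$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### C.4. Proof of Theorem 4.4

By Lemma 2.3, it suffices to exclude exact equilibria. Case 1 follows from Theorem 3.1 and Proposition 4.1.

In case 2, suppose that equilibria $u$ exist along a sequence $|\beta|\to\infty$. For $v\in\mathcal U_\beta$, put $e=u-u^{\rm PR}$ and $e'=v-u^{\rm PR}$. The PR optimality equation and (2.5) give
$$0\le J(v;u)-J(u;u)=\tfrac12\mathcal Q(e')-\tfrac12\mathcal Q(e)+\mathcal M(e,e'-e).$$
By (2.3), $\|e\|\le C\|e'\|$. Bounded controls are dense in $\mathbb H$, so Lemma 4.2 lets us choose $e'\to0$. Thus $u\to u^{\rm PR}$. Lemmas 2.3 and 4.3 then imply $\mathcal T(u^{\rm PR})=0$.

We show that this is false. The coordinates of $u^{\rm PR}$ are independent copies of the scalar PR equilibrium $p$. By [15, Theorem 6.2],
$$(R_u+R_c)p_t=-\mathfrak r_t(\mathsf Ip)_t+(1-\mathfrak s_t)\int_0^te^{-\varrho(t-s)}K_s\,d\widehat B_s .$$
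Here $\widehat B$ is the innovation Brownian motion, the functions $\mathfrak r,\mathfrak s,K$ are deterministic and continuous, $\mathfrak s_T=0$, and $K$ never vanishes.

Hence $p_t=\int_0^tG(t,s)\,d\widehat B_s$ for a continuous kernel with $G(t,t)\ne0$ when $t$ is near $T$. For such $t$, the kernel $\int_s^tG(r,s)\,dr$ of $(\mathsf Ip)_t$ vanishes at $s=t$ but is not identically zero. The two kernels are therefore linearly independent. So $(u^{\rm PR}_t,(\mathsf Iu^{\rm PR})_t)$ has a density on $\mathbb R^{2d}$. Since $d\ge2$, this gives $\mathcal T(u^{\rm PR})>0$. ∎

## Appendix D. Proof of Theorem 5.1

*Step 1: the assumptions.* The initial state is zero, the diffusion matrix is the identity, and the drift is linear. The cost is a quadratic function with $\nabla^2_{uu}l=\mathrm{Id}$, plus a bounded smooth term that is Lipschitz in $z$ and $\mathcal W_2$-Lipschitz in $\mu$. This gives (H0)–(H4).

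Under the reference measure, $\Theta$ is a Brownian motion and the Girsanov integrand is $(u,0,\Theta+\beta u)$. Condition on $\Theta$ and use the supermartingale property of stochastic exponentials. The $p$th moment of the density is then at most
$$C\,\mathbb E\exp\Big(p(p-1)\int_0^T|\Theta_t|^2dt\Big),$$
uniformly in the feedback. This is finite for $p>1$ close to one, which gives (H5).

*Step 2: the reduced cost.* The Kalman filter is $\widehat\Theta_t=\mathbb E[\Theta_t\mid\mathcal F^S_t]=\int_0^t\tanh(s)\,d\widehat B_s$. Put
$$k_t(\xi)=(1+2t)^{-3/2}e^{-|\xi|^2/(2+4t)},\qquad \nu^\pi_t=\int\delta_{(\mathsf Iu^\phi)_t}\,\pi(d\phi).$$
Up to a constant, the cost of a $\mathbb U$-valued control $v\in\mathbb H$ against $\pi$ is
$$\mathcal C(v)+\gamma\int\mathcal K(v,u^\phi)\,\pi(d\phi),$$
where
$$\mathcal C(v)=\tfrac12\|v-\widehat\Theta\|^2+\tfrac\gamma2\|\mathsf Iv\|^2,\qquad\mathcal K(v,u)=\mathbb E\int_0^Tk_t\big((\mathsf Iv-\mathsf Iu)_t\big)\,dt .$$
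The function $\mathcal C+\gamma\mathcal K(\cdot,u)$ is convex, and $\mathcal K(\cdot,u)$ has zero derivative at $u$. Hence $u$ is a pure PR equilibrium exactly when it minimizes $\mathcal C$ over the $\mathbb U$-valued controls in $\mathbb H$. Strong convexity gives a unique minimizer.

The class $\Phi_{ad}$ is compact under locally uniform convergence, and $\phi\mapsto u^\phi$ is continuous, both pathwise and in $\mathbb H$. Therefore
$$\pi\longmapsto\int\mathcal C(u^\phi)\,\pi(d\phi)+\frac\gamma2\iint\mathcal K(u^\phi,u^{\phi'})\,\pi(d\phi)\pi(d\phi')$$
has a minimizer. Its first-order condition is the mixed equilibrium condition.

*Step 3: no best response is equivariant.* Let $u^\circ_t$ be the projection of $\widehat\Theta_t$ onto $\mathbb U$. The process $\widehat\Theta$ is a time-changed Brownian motion, so it has full support among continuous paths starting at zero. Paths near $t\mapsto\delta(t,t^2,0)$, with $\delta$ small, show that $\mathcal T(u^\circ)>0$.

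For every $\mathbb U$-valued $v$,
$$\|v-\widehat\Theta\|^2\ge\|u^\circ-\widehat\Theta\|^2+\|v-u^\circ\|^2 .$$
The terms of the reduced cost that contain $\gamma$ sum to a value in $[0,\gamma(T+T^3)]$.

Given $\varepsilon>0$ and large $|\beta|$, Lemma 4.2 provides a Lipschitz $\mathbb U$-valued feedback with $\|u^\phi-\widehat\Theta\|^2\le\|u^\circ-\widehat\Theta\|^2+\varepsilon$. Let $L(\beta)$ be its Lipschitz constant. If $L_\Phi\ge L(\beta)$, every best response $v$ to any $\pi$ satisfies
$$\|v-u^\circ\|^2\le\varepsilon+2\gamma(T+T^3).$$
Choose $\varepsilon$ and $\gamma_0$ so that this forces $\mathcal T(v)\ge\mathcal T(u^\circ)/2$. Then take $\beta_2$ large enough for Lemma 4.2 and for $\sqrt T\|S\|/\beta_2<\mathcal T(u^\circ)/2$. By Lemma 4.3, no best response is $SO(3)$-equivariant.

*Step 4: every atom would be equivariant.* Let $\pi$ be a mixed equilibrium. For $O\in SO(3)$, put $\phi^O(t,y)=O^{-1}\phi(t,Oy)$. The image $\pi^O$ of $\pi$ is also a mixed equilibrium. Adding the two equilibrium inequalities gives
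$$\mathbb E\int_0^T\!\!\iint k_t(\xi-\xi')\,(\nu_t^\pi-\nu_t^{\pi^O})(d\xi)\,(\nu_t^\pi-\nu_t^{\pi^O})(d\xi')\,dt\le0 .$$
The Fourier transform of $k_t$ is strictly positive. Hence $\nu_t^{\pi^O}=\nu^\pi_t$ for a.e. $(t,\omega)$, simultaneously for all $O$ in a countable dense subset of $SO(3)$.

Suppose that $\pi(\{\phi\})=p>0$, and fix such a point $(t,\omega)$. For $O$ in the dense subset, $(\mathsf Iu^{\phi^O})_t$ is an atom of $\nu_t^\pi$ of mass at least $p$. There are only finitely many such atoms. The map $O\mapsto(\mathsf Iu^{\phi^O})_t$ is continuous and $SO(3)$ is connected, so this map is constant.

Since $u^{\phi^O}(S)=O^{-1}u^\phi(OS)$, the control $u^\phi$ is $SO(3)$-equivariant. As an atom of $\pi$, it is also a best response. This contradicts Step 3. ∎
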